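# Minimum-Cardinality Multi-Parametric Approximation Sets: With Polynomially Many Exact Oracle Calls, the Best Factor Is Θ(K²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-approximation set of a linear $K$-parametric minimization problem contains a $\beta$-approximate solution for every parameter vector. Suppose that solutions can only be obtained from an exact solver for fixed parameter vectors. Helfrich, Herzel, Ruzika, and Thielen showed that the minimum cardinality of such a set can then not be approximated within a factor below $K+1$, and this factor is attainable with sufficiently many calls. We ask what is attainable with polynomially many calls, and show that the answer is quadratic in $K$. For every fixed $K$, polynomially many calls suffice for the factor $(K+1)^2$, without any relaxation of $\beta$. Conversely, there is an absolute constant $c>0$ such that, for every fixed $\beta>1$, no algorithm with polynomially many calls achieves the factor $cK^2$, even with randomization and unlimited computation.

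## 1 Introduction

When the costs in an optimization model are known only up to a few parameters, it is natural to prepare a short list of solutions of which one is nearly optimal however the parameters turn out. This article studies how short the list can be made when the only available tool is an exact solver for fixed parameter values.

We use the setting of Helfrich et al. [13]. An instance of a *linear $K$-parametric minimization problem* has a feasible set $X$ and the objective
$$a(x)+\sum_{i=1}^K\lambda_i b_i(x),\qquad \lambda\in\lambda^{\min}+\mathbb R^K_{\geq}.$$
Let $F_0(x)$ be the objective value at $\lambda^{\min}$, and let $F_i(x):=b_i(x)$ for $i\in[K]:=\{1,\dots,K\}$. The objective then equals $w^\top F(x)$ for $w=(1,\lambda-\lambda^{\min})$. Vectors $w\in\mathbb R^{K+1}_{\geq}$ are called *weights*, and $W_1$ is the simplex of weights with coordinate sum one. For $\emptyset\neq S\subseteq X$, we write
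$$f_S(w):=\min_{x\in S}w^\top F(x),\qquad f:=f_X .$$

**Definition 1.1.** For $\beta>1$, a nonempty set $S\subseteq X$ is a *$\beta$-approximation set* if $f_S(w)\le\beta f(w)$ for all weights $w$. The minimum cardinality of such a set is denoted by $\mathrm{OPT}$.

By scaling and continuity, it is equivalent to require the inequality only on $W_1$, or only for weights that come from parameter vectors.

**Assumption 1.2.**

(a) The number $K$ is fixed, and all vectors $F(x)$ are nonnegative and rational.

(b) A number $m$ is given that bounds the encoding lengths of $\beta$, of $\lambda^{\min}$, and of every $x\in X$ and $F(x)$.

(c) The instance is accessed only through an oracle $\mathtt{ALG}_1$ that returns, for a given parameter vector, an optimal solution $x$ together with $F(x)$. Only returned solutions may be output.

By [13], $\mathrm{OPT}$ is polynomially bounded in $m$ for fixed $\beta$. It is also shown in [13, Section 3] that no algorithm can guarantee fewer than $(K+1)\cdot\mathrm{OPT}$ solutions, because a useful solution may be optimal for no weight.

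If the number of calls is unrestricted, this bound is tight. One first computes a set $S'$ with $f_{S'}=f$ (see, e.g., [19]). For each $x\in X$, the convex sets $\{w\in W_1:w^\top F(x')>w^\top F(x)\}$, $x'\in S'$, have no common point. By Helly's theorem, $x$ can therefore be replaced by at most $K+1$ members of $S'$.

However, $S'$ can be exponentially large. This leads to the question studied here: *Is $K+1$ still the right factor when only polynomially many calls are allowed?*

### 1.1 Related Literature

Approximation sets correspond to the $\varepsilon$-convex Pareto sets of Diakonikolas and Yannakakis [7, 8]. For $K=1$, the optimal factor $2=K+1$ is attained with polynomially many calls [2, 8]. For more parameters, the cardinality guarantees in the oracle model that we are aware of [7, 8] relax the approximation guarantee. They compare a $\beta'$-approximation set, $\beta'>\beta$, with a smallest $\beta$-approximation set, and they lose a logarithmic factor for $K\geq3$. If only approximate oracles are available and $\beta$ is not relaxed, no constant factor is possible in general [7, 13].

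Helfrich et al. [13] point out that this last result leaves room for a constant factor with an exact oracle. The later adaptive algorithms [14, 18, 19] give no such guarantee, and Nemesch et al. [19] note that only lower bounds are available for several parameters. See [17] for a survey. Daskalakis et al. [6] study a different measure, namely the number of calls relative to $\mathrm{OPT}$.

For explicitly given instances, the task is a polytope covering problem, for which iterative reweighting gives logarithmic factors [3, 4]. Elbassioni [9] extends this approach to infinite range spaces, leaving a small fraction of the ranges uncovered.

We use several classical ideas. Our algorithm follows the halving principle from exact learning [1, 16], and it counts configurations defined by few constraints as in [5]. Our lower bound uses $\varepsilon$-nets [12] and hides solutions from a linear optimization oracle, as is done for instance in [15]. Its matrices are modeled on the ping-pong construction of Schottky groups.

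### 1.2 Our Contribution

We show that the best factor attainable with polynomially many calls is $\Theta(K^2)$.

In Section 2, we compute a $\beta$-approximation set with at most $(K+1)^2\cdot\mathrm{OPT}$ solutions using polynomially many calls. To our knowledge, this is the first factor for $K\geq2$ that is independent of the instance and requires no relaxation of $\beta$.

Section 3 contains our main result, a lower bound of $\Omega(K^2)$ for every fixed $\beta>1$. It is unconditional and applies to randomized algorithms. Thus, restricting the number of calls costs a second factor of order $K$. Section 4 discusses consequences for running times and for existing methods.

Two limitations should be noted. The upper bound concerns oracle calls, and we obtain a polynomial running time only for bounded $\mathrm{OPT}$. The lower bound is asymptotic: we have not optimized its constant, and it exceeds $K+1$ only from about $K=4.4\cdot10^7$ on.

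## 2 An Algorithm with Factor $(K+1)^2$

The algorithm guesses $k=\mathrm{OPT}$ and maintains the set $V$ of all $k$-tuples of vectors that could still be, up to a tiny error, the images of a $\beta$-approximation set. It samples tuples from $V$ and replaces each vector by at most $K+1$ solutions. We show that either the union of $K+1$ of the resulting sets is a $\beta$-approximation set, or some weight excludes an inverse-polynomial fraction of $V$.

In this section, $d:=K+1$ and $B:=[0,2^m+1]^d$, and constant factors may depend on $K$. A rational weight with $w_0=0$ is queried by raising $w_0$ to a sufficiently small positive number of polynomial encoding length.

The *lower image* of $S$ is the polyhedron
$$\mathcal L(S):=\{(w,z)\in W_1\times\mathbb R: z\le f_S(w)\}.$$
A point $(w,z)\in W_1\times\mathbb R$ is *violated* if $z>\beta f(w)$. Since $f$ is concave and continuous, the non-violated points form a closed convex set. This set is also closed under decreasing $z$, which gives the following test.

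**Observation 2.1.** The set $S$ is a $\beta$-approximation set if and only if $\mathcal L(S)$ has no violated vertex. All violated vertices can be found with $O(|S|^d)$ calls.

By Cramer's rule, the vertices of all lower images belong to a known set $\mathcal V\subseteq W_1\times\mathbb R$ of $2^{O(m)}$ points of encoding length $O(m)$. Hence, there is a known rational $\delta=2^{-O(m)}\le 1$ such that
$$z>\beta f(w)+2\delta\quad\text{for every violated }(w,z)\in\mathcal V. \tag{1}$$

The first lemma turns vectors into solutions.

**Lemma 2.2.** *Given $y\in B$, a number of calls polynomial in $m$ suffices to find either a weight $w\in W_1$ with $w^\top y<f(w)$, or a set $S(y)$ of at most $K+1$ solutions with $f_{S(y)}(w)<w^\top y+\delta$ for all $w\in W_1$.*

*Proof.* Obtain $\tilde y$ by rounding the coordinates of $y$ down to multiples of $\delta$. The oracle separates over the polytope
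$$\{w\in W_1: w^\top F(x)\geq w^\top\tilde y+\delta\ \text{ for all }x\in X\}.$$
In oracle-polynomial time, the ellipsoid method finds a point of this polytope or decides that it is empty [10, Theorem 6.4.1]. Any point $w$ of it satisfies $f(w)>w^\top y$.

If the polytope is empty, then the inequalities returned during the run already have no solution in $W_1$, since the run is equally valid for this subsystem. By Helly's theorem, at most $K+1$ of them have no solution in $W_1$. The corresponding solutions form $S(y)$. ∎

The next lemma explains why unions of $K+1$ sets are considered. Given $k$ and an integer $p\geq d$, choose $T=O(k^Kp^{d})$ such that
$$\binom Td>2\,(Tdk+d)^K\binom pd. \tag{2}$$

**Lemma 2.3.** *Let $S^1,\dots,S^T$ be nonempty sets of at most $dk$ solutions each. Suppose that none of the unions $S^I:=\bigcup_{j\in I}S^j$ with $|I|=d$ is a $\beta$-approximation set. Then some $\mathcal L(S^I)$ has a violated vertex that lies in $\mathcal L(S^j)$ for more than $p$ indices $j$.*

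*Proof.* Fix $I$. Start at a violated vertex of $\mathcal L(S^I)$, walk along edges to the vertical ray over a corner of $W_1$, and descend this ray. The walk eventually reaches non-violated points. Hence, some edge $e_I$ has a violated endpoint $v_I$ and also contains a non-violated point. Orient its line from that point towards $v_I$.

Within the hyperplane $\sum_i w_i=1$, this line is defined by $K$ of the at most $Tdk+d$ equations $w_i=0$ and $z=w^\top F(x)$, $x\in\bigcup_jS^j$. By (2), more than $\binom pd$ sets $I$ yield the same oriented line. Let $v$ be the last non-violated point on it. Then $[v,v_I]\subseteq e_I$ for all these $I$, so the vertex $v_I$ closest to $v$ belongs to all of their lower images. Together, these sets $I$ contain more than $p$ indices. ∎

We also need that a random vector can rarely be cut off by a halfspace of tiny measure.

**Lemma 2.4.** *Consider a mixture of the uniform distributions on at most $C$ convex bodies in $\mathbb R^d$, and let $0<\gamma<1$. With probability at least $1-(d+1)\gamma$, a random point $y$ has the property that every closed halfspace containing $y$ has probability at least $\gamma^{d+1}/(3C)$.*

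*Proof.* The bodies with mixture coefficient below $\gamma/C$ have total coefficient at most $\gamma$. Let $A$ be any other body, with centroid $c$. The set $(1-\gamma)A+\gamma c$ occupies at least a $(1-d\gamma)$-fraction of $A$. Each of its points $y=(1-\gamma)y'+\gamma c$ is the centroid of $(1-\gamma)y'+\gamma A\subseteq A$. By Grünbaum's theorem [11], a closed halfspace containing the centroid of a convex body contains at least a $1/e$-fraction of its volume. Thus, a closed halfspace containing $y$ contains at least a $\gamma^d/3$-fraction of $A$. ∎

For a tuple $y=(y_1,\dots,y_k)\in B^k$, let $f_y(w):=\min_iw^\top y_i$. Starting from $V=B^k$, the algorithm imposes *lower cuts* $f_y(w)\geq f(w)$ and *upper cuts* $f_y(w)\le\beta f(w)+\delta$ for weights $w\in W_1$. Fix $p=O(m)$ with $p\geq d$ and $p!\geq4|\mathcal V|$, and let $\gamma:=1/(4(d+1)Tk)$.

**Lemma 2.5.** *Let $V$ have positive volume and result from at most $R$ upper cuts and any number of lower cuts. With probability at least $1/2$, independent uniform tuples $y^1,\dots,y^T\in V$ satisfy:*

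*(i) For every $(w,z)\in\mathcal V$, if $f_{y^j}(w)>z-\delta$ for at least $p$ indices $j$, then $f_y(w)>z-\delta$ on at least a $1/T$-fraction of $V$.*

*(ii) If a closed halfspace $H$ contains some $y_i^j$, then $y_i\in H$ on at least an $\eta$-fraction of $V$, where $\eta:=\gamma^{d+1}/(3(R+1)^d)$.*

*Proof.* A fixed pair $(w,z)$ violates (i) with probability at most $\binom TpT^{-p}\le1/p!$. Hence, (i) fails with probability at most $1/4$.

The lower cuts restrict each $y_i$ separately to one polytope. The hyperplanes $w^\top y_i=\beta f(w)+\delta$ of the upper cuts divide this polytope into at most $(R+1)^d$ convex cells, and the density of $y_i$ is constant on the interior of each cell. By Lemma 2.4, (ii) fails with probability at most $Tk(d+1)\gamma=1/4$. ∎

It is essential that $\eta$ does not depend on the number of lower cuts, and that (i) does not depend on the number of cuts at all.

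Condition (i) and the sufficient condition for (ii) from the proof of Lemma 2.4 are Boolean combinations of known rational linear inequalities. They hold on a set of positive volume. A rational sample satisfying both can therefore be found by exhaustive search, without oracle calls.

**Algorithm 1** (input: $k$).

1. Set $V\leftarrow B^k$.
2. If $\operatorname{vol}(V)<\delta^{dk}$, report that $\mathrm{OPT}>k$ and stop.
3. Choose $y^1,\dots,y^T\in V$ satisfying (i) and (ii), and apply Lemma 2.2 to every $y_i^j$.
4. If a weight $w$ is obtained, impose the lower cut for $w$ and go to Step 2.
5. Set $S^j\leftarrow\bigcup_iS(y_i^j)$. If some $S^I$ with $|I|=d$ is a $\beta$-approximation set, return it.
6. Find a vertex $(w,z)$ as in Lemma 2.3, impose the upper cut for $w$, and go to Step 2.

**Theorem 2.6.** *For every fixed $K$, a deterministic algorithm computes a $\beta$-approximation set of cardinality at most $(K+1)^2\cdot\mathrm{OPT}$ with a number of calls to $\mathtt{ALG}_1$ that is polynomial in $m$ and $\mathrm{OPT}$.*

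*Proof.* Run Algorithm 1 for $k=1,2,\dots$ until a set is returned. This set has at most $d^2k$ elements. If $\{x_1,\dots,x_k\}$ is a $\beta$-approximation set, then the product of the cubes $F(x_i)+[0,\delta]^d$ survives all cuts. Hence, the report in Step 2 is correct, and it remains to bound the number of iterations.

In Step 6, we have $z\le f_{S^j}(w)<f_{y^j}(w)+\delta$ for more than $p$ indices $j$. By (i) and (1), the cut removes at least a $1/T$-fraction of $V$. Since $\ln(\operatorname{vol}(B^k)/\delta^{dk})=O(km)$, there are at most $R=O(Tkm)$ upper cuts.

In Step 4, the cut removes all tuples with $w^\top y_i\le w^\top y_i^j$. By (ii), there are $O(km/\eta)$ lower cuts. The numbers $T$, $R$, and $1/\eta$ are polynomial in $k$ and $m$, and so is the number of calls per iteration. ∎

## 3 A Quadratic Lower Bound

Fix integers $t\geq2$ and $h\geq1$, and let $M$ be a large integer. In this section, constants may depend on $t$, $h$, and $\beta$, but not on $M$.

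We first construct a configuration in dimension $D:=292t+22$. It consists of a finite set $Y$ of *visible points*, a family $\mathcal F$ of $O(M^{64})$ affine subspaces (*flats*), and, for each *secret* $\theta$ in a finite set $\Theta$, a set $H_\theta$ of $k=O(M^{64})$ *hidden points*. Each point and flat has encoding length $O(\log M)$, and the following properties hold:

**(A)** For every $\theta$, the convex hull of $H_\theta$ meets all flats in $\mathcal F$.

**(B)** For every linear function $\varphi$, we have $\min_{H_\theta}\varphi<\min_Y\varphi$ for at most a $tkM^{-h}$-fraction of the secrets.

**(C)** If $Y'\subseteq Y$ and $|Y'|\le t^2k/64$, then the convex hull of $Y'$ misses some flat in $\mathcal F$.

Afterwards, the configuration is turned into a parametric instance. Since $D$ does not depend on $h$, any polynomial bound on the number of calls can be defeated by increasing $h$.

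The idea behind Property (C) is as follows. A hidden point is the average of $t$ *pieces* of different *types*, which store a *word* derived from $\theta$. A flat requires two groups of pieces to have the same first and second moments after their words are transformed. Hidden words match exactly. Visible words never match, so they have to be mixed. Mixing words with different *labels* takes more than $t$ pieces. Mixing words with the same label requires two of them to differ in a special direction, and a given pair does so for very few transformations. This yields one factor $t$. The second factor arises because each flat compares pieces of only one type, whereas a hidden point serves all $t$ types at once.

We begin with the transformations. For $J=(j_1,\dots,j_4)\in[t]^4$, let $\Phi_J$ be the $4\times4$ matrix with $i$th row $C\cdot(j_i,j_i^2,j_i^3,j_i^4)$, where $C$ is a large integer depending on $t$. Define the unimodular matrices
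$$L_J^+:=\begin{pmatrix}I&0\\ \Phi_J&I\end{pmatrix},\qquad L_J^-:=\begin{pmatrix}\Phi_J&I\\ I&0\end{pmatrix},\qquad T_J:=(L_J^-)^{-1}L_J^+ .$$
For $v=(v',v'')\in\mathbb R^4\times\mathbb R^4$, let $\Psi(v):=\|v''\|_2^2-\|v'\|_2^2$. A nonzero vector $v$ is *$J$-aligned* if $\Psi(L_J^+v)\le0$. Since $\Psi(L_J^-v)=-\Psi(L_J^+v)$, we have
$$\Psi(L_J^+v)>0>\Psi(L_J^-v)\quad\text{if $v\ne0$ is not $J$-aligned.} \tag{3}$$

**Lemma 3.1.** *If $C$ is large enough, every nonzero vector is $J$-aligned for at most $256$ tuples $J$.*

*Proof.* If $v$ is $J$-aligned, then $v'\neq0$, and the polynomial $P_i(x):=v_i''+C\sum_{n=1}^4v_n'x^n$ satisfies $|P_i(j_i)|\le\|v'\|_2$. If this inequality held at five points of $[t]$, Lagrange interpolation would bound the coefficients of $P_i$ and give $C\|v'\|_2\le c_t\|v'\|_2$, where $c_t$ depends only on $t$. For $C>c_t$, there are thus at most four possibilities for each $j_i$. ∎

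**Words and labels.** Let $Q$ be an integer such that all absolute row sums of all matrices $(L_J^\pm)^{-1}$ are at most $Q/4$. Define the sets of matrices
$$\Omega:=\{0,\dots,N-1\}^{8\times h},\qquad\Omega^\circ:=\{Q,\dots,N-1-Q\}^{8\times h},$$
where the constant $N$ is so large that $n_0:=|\Omega^\circ|^{t+1}\geq|\Omega|^{t+1}/2$. The secrets are $\Theta:=\{0,\dots,M-1\}^{8\times h}$. The group $\Gamma:=\mathrm{GL}_8(\mathbb Z/M\mathbb Z)$ has order at most $M^{64}$ and acts on $\Theta$ by left multiplication modulo $M$.

A *word* is a matrix $u=z+M\omega$ with $z\in\Theta$ and $\omega\in\Omega$. With respect to a sign $\sigma\in\{+,-\}$ and a tuple $J$, its quotient, remainder, and *label* are defined entrywise by
$$L_J^\sigma u=M\cdot\mathrm{quo}(u)+\mathrm{rem}(u),\qquad \mathrm{rem}(u)\in\Theta,\qquad \mathrm{lab}(u):=\lfloor Q\cdot\mathrm{rem}(u)/M\rfloor .$$

We use two linear encodings of integer $8\times h$ matrices. The vector $\bar u:=u\cdot(1,NM,\dots,(NM)^{h-1})^\top\in\mathbb Z^8$ determines $u$ if $u$ is a word, and $\overline{Lu}=L\bar u$ for all $L\in\mathbb Z^{8\times8}$. The integer $\langle\mu\rangle$ is obtained by reading the entries of $\mu$ as digits in base $N$. It maps $\Omega$ bijectively to $\{0,\dots,|\Omega|-1\}$.

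**Pieces and ports.** A *piece* is a tuple $\pi=(\sigma,g,\boldsymbol\mu,l,u)$ consisting of a sign $\sigma$, an element $g\in\Gamma$, a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_t)\in\Omega^t$, a *type* $l\in[t]$, and a word $u$.

A *port* is a tuple $(\sigma,g,J,l,\boldsymbol\nu)$ with $l\in[t]$ and $\boldsymbol\nu=(\nu_0,\dots,\nu_t)\in(\Omega^\circ)^{t+1}$. It *admits* the pieces, of any type, that have the same $\sigma$ and $g$ and satisfy
$$\mathrm{quo}(u)=L_J^\sigma\nu_0,\qquad\mu_l=\nu_l+\mathrm{lab}(u),\qquad\mu_i=\nu_i\ \text{ for }i\in[t]\setminus\{l\}. \tag{4}$$
The first condition is equivalent to $u=M\nu_0+(L_J^\sigma)^{-1}\mathrm{rem}(u)$. Moreover, remainders with the same label differ by less than $M/Q$ in every entry. By the choice of $Q$ and $\Omega^\circ$, we obtain the following facts, where distances are entrywise maximum distances.

**Observation 3.2.** Fix $\sigma$, $g$, $J$, and $l$.

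(a) For every $\boldsymbol\nu$ and $z\in\Theta$, exactly one pair $(\boldsymbol\mu,u)$ with $u\equiv z\pmod M$ satisfies (4).

(b) Every piece is admitted for at most one $\boldsymbol\nu$.

(c) Let two pieces with the same label be admitted for $\boldsymbol\nu$ and $\boldsymbol\nu'$, respectively. Their words have distance less than $M/4$ if $\nu_0=\nu_0'$, and more than $3M/4$ otherwise.

**Points.** Admission can be tested with few coordinates. The *attributes* of a piece are:

- the element $g$ and the matrices $\mu_1,\dots,\mu_t$;
- for each $i\in[8]$ and each vector occurring as the $i$th row of some $L_J^\sigma$, the pair formed by the $i$th rows of $\mathrm{quo}(u)$ and of $\mu_1+\dots+\mu_t-\mathrm{lab}(u)$.

Such a pair depends on $J$ only through the $i$th row of $L_J^\sigma$. Four rows are constant and the other four take $t$ values each, so there are $5t+5$ attributes. We number the possible values of each attribute consecutively. By (4), a port admits a piece of its sign if and only if $t+8$ attributes have prescribed values. These are $g$, the $\mu_i$ with $i\neq l$, and the eight pairs belonging to the rows of $L_J^\sigma$.

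Let $\xi(l,\mu):=2l|\Omega|+\langle\mu\rangle$, and let $\xi(\pi):=\xi(l,\mu_l)$ for a piece $\pi$ of type $l$. The point $y(\pi)$ has one block of coordinates for each sign. The block for $-\sigma$ is zero, and the block for $\sigma$ contains:

- the number $1$, all attributes, and their squares;
- the $l$th unit vector of $\mathbb R^t$;
- the products of $\xi(\pi)^n$, $0\le n<3t$, with the $45$ monomials of degree at most two in $\bar u$.

This gives $2(146t+11)=D$ coordinates. Distinct pieces have distinct points. The set $H_\theta$ consists of the points
$$\frac1t\sum_{l=1}^ty(\sigma,g,\boldsymbol\mu,l,g\theta+M\omega),\qquad(\sigma,g,\boldsymbol\mu,\omega)\in\{+,-\}\times\Gamma\times\Omega^t\times\Omega,$$
so $k=2|\Gamma||\Omega|^{t+1}$.

**Flats.** There is one flat for each choice of $(g,J,l,\boldsymbol\nu^+,\boldsymbol\nu^-)$. It compares the ports $(+,g,J,l,\boldsymbol\nu^+)$ and $(-,T_Jg,J,l,\boldsymbol\nu^-)$. The *position* of a piece $\pi$ of sign $\sigma$ is $\mathrm{pos}(\pi):=\xi(\pi)-\xi(l,\nu_l^\sigma)$. An admitted piece of type $l$ has position $\langle\mathrm{lab}(u)\rangle\in[0,|\Omega|)$. Every admitted piece of another type has one of the at most $2(t-1)$ *foreign positions* $\xi(i,\nu_i^\sigma)-\xi(l,\nu_l^\sigma)$, $i\in[t]\setminus\{l\}$, all of which exceed $|\Omega|$ in absolute value.

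Each of the following functions of $\pi$ is a linear function of $y(\pi)$. The flat is defined by requiring these linear functions to take the stated values.

(F1) The sum of the squared deviations of the $t+8$ attributes from the values prescribed by the port of sign $\sigma$. The required value is $0$.

(F2) The indicator of type $l$. The required value is $1/t$.

(F3) The functions $\sigma\cdot P(\mathrm{pos}(\pi))\cdot G\big(L_J^\sigma(\bar u-M\bar\nu_0^\sigma)\big)$, where $P$ is a polynomial of degree less than $3t$ that vanishes at all foreign positions, and $G$ is a polynomial of degree at most two. The required value is $0$.

For an admitted piece, the argument of $G$ equals $r_\pi:=\overline{\mathrm{rem}(u)}$.

**Lemma 3.3.** *Property (A) holds.*

*Proof.* Apply Observation 3.2(a) to the first port with $z=g\theta$ and to the second port with $z=T_Jg\theta$. This gives two hidden points whose pieces are all admitted, so their midpoint satisfies (F1) and (F2). Since $L_J^-T_J=L_J^+$, the two words have the same remainder and hence the same label. In (F3), the two pieces of type $l$ therefore cancel, and all other pieces have foreign positions. ∎

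The visible points are determined by two sets $Z^+,Z^-\subseteq\Theta$. We put $y(\pi)$ into $Y$ if the word of $\pi$ is congruent modulo $M$ to an element of $Z^\sigma$.

**Lemma 3.4.** *For large $M$, the sets $Z^\pm$ can be chosen such that Property (B) holds and*
$$T_JZ^+\cap Z^-=\emptyset\quad\text{for all }J. \tag{5}$$

*Proof.* Let each set consist of $M^{2h}$ independent uniform samples from $\Theta$. Then (5) fails with probability at most $t^4M^{4h}/M^{8h}$.

For each of the $tk$ choices of $(\sigma,g,\boldsymbol\mu,l,\omega)$, consider the map $z\mapsto y(\sigma,g,\boldsymbol\mu,l,z+M\omega)$. Open halfspaces have at most $(|\Theta|+1)^{D+1}$ different preimages under this map. A preimage of density at least $M^{-h}$ in $\Theta$ misses $Z^\sigma$ with probability at most $\exp(-M^h)$. For large $M$, we can thus choose $Z^\pm$ such that (5) holds and no such preimage is missed.

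Suppose that $\min_{H_\theta}\varphi<\min_Y\varphi$. Then some piece of a hidden point lies in the halfspace $\{\varphi<\min_Y\varphi\}$, so $g\theta$ lies in the corresponding preimage. This preimage misses $Z^\sigma$ and hence has density less than $M^{-h}$. Since $g$ permutes $\Theta$, a union bound gives (B). ∎

We turn to Property (C). An *aligned pair* of a port $(\sigma,g,J,l,\boldsymbol\nu)$ consists of two admitted pieces of type $l$ that have the same label and whose words $u,u'$ have a $J$-aligned difference $\bar u-\bar u'$.

**Lemma 3.5.** *Let $A$ be a set of pieces with the same $\sigma$, $g$, and type $l$. Let $\mathrm{al}(J,\tau)$ be the number of $\boldsymbol\nu$ for which the port $(\sigma,g,J,l,\boldsymbol\nu)$ has an aligned pair in $A$ with label $\tau$. Then*
$$\frac1{t^4}\sum_J\max_\tau\mathrm{al}(J,\tau)\le\frac{32|A|}{t^2}.$$

*Proof.* The *neighborhood* of a piece consists of the pieces in $A$ that have the same $\boldsymbol\mu$ and a word at distance less than $M/4$. A piece is *heavy* if its neighborhood has more than $t^2/16$ elements, and *light* otherwise. For each $J$, fix a maximizing label $\tau$, and mark one member of an aligned pair with label $\tau$ for each counted $\boldsymbol\nu$.

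For fixed $J$, the marked pieces are distinct by Observation 3.2(b). If two of them have the same $\boldsymbol\mu$, then their ports agree in $\nu_1,\dots,\nu_t$ by (4), and thus differ in $\nu_0$. By Observation 3.2(c), the marked pieces therefore have disjoint neighborhoods. Hence, at most $16|A|/t^2$ of them are heavy.

The partner of a marked piece lies in its neighborhood, again by (4) and Observation 3.2(c). By Lemma 3.1, a light piece is marked for at most $256\cdot t^2/16=16t^2$ tuples $J$. On average over $J$, at most $16|A|/t^2$ light pieces are marked. ∎

**Proposition 3.6.** *Property (C) holds.*

*Proof.* Regard $Y'$ as a set of pieces. Choose a flat by drawing $g,J,l,\boldsymbol\nu^+,\boldsymbol\nu^-$ independently and uniformly, and write $g^+:=g$ and $g^-:=T_Jg$. Let $Y^\sigma$ be the set of pieces in $Y'$ with sign $\sigma$, group element $g^\sigma$, and type $l$. Put $\ell:=(|Y^+|+|Y^-|)/n_0$. For each $\sigma$, the pair $(g^\sigma,l)$ is uniform and independent of $J$. In particular,
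$$\mathbb E[\ell]=\frac{|Y'|}{|\Gamma|\,t\,n_0}\le\frac t{16}.$$

Thus, $\ell>t/8$ has probability at most $1/2$. By Observation 3.2(b), the expected number of admitted pieces in $Y^+\cup Y^-$ is at most $\mathbb E[\ell]$. This number exceeds $t$ with probability at most $1/16$.

A *conflict* occurs if, for some $\sigma$ and $\tau$, the port of sign $\sigma$ has an aligned pair in $Y^\sigma$ with label $\tau$, and the other port admits a piece of $Y^{-\sigma}$ with label $\tau$. Given $g$, $J$, and $l$, the two ports are independent. By Observation 3.2(b), the probabilities of the second condition sum over $\tau$ to at most $|Y^{-\sigma}|/n_0\le\ell$. The conditional probability of a conflict is therefore at most
$$\ell\cdot\sum_\sigma\frac{\max_\tau\mathrm{al}^\sigma(J,\tau)}{n_0},$$
where $\mathrm{al}^\sigma$ refers to $A=Y^\sigma$. By Lemma 3.5, the probability that $\ell\le t/8$ and a conflict occurs is at most
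$$\frac t8\cdot\frac{32}{t^2}\cdot\mathbb E[\ell]\le\frac14 .$$
Since $\frac12+\frac1{16}+\frac14<1$, some flat has no conflict and admits at most $t$ pieces of $Y^+\cup Y^-$.

Suppose that this flat contains a convex combination $\sum_\pi c_\pi y(\pi)$ of points of $Y'$ with positive coefficients. By (F1), all its pieces are admitted. By (F2), one of them has type $l$. Let $\tau$ be its label, and let $A^\sigma$ consist of the pieces of the combination with sign $\sigma$, type $l$, and label $\tau$.

There is a polynomial $P$ of degree at most $3t-3$ with $P(\langle\tau\rangle)=1$ that vanishes at the foreign positions and at the at most $t-1$ other positions of pieces of type $l$ in the combination. Hence, (F3) gives
$$\sum_{\pi\in A^+}c_\pi G(r_\pi)=\sum_{\pi\in A^-}c_\pi G(r_\pi)\quad\text{whenever }\deg G\le2. \tag{6}$$
Taking $G=1$ shows that both sets are nonempty. As there is no conflict, neither contains an aligned pair. Now consider
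$$E^\sigma:=\sum_{\pi,\pi'\in A^\sigma}c_\pi c_{\pi'}\Psi(r_\pi-r_{\pi'}).$$
This number depends only on the moments in (6), so $E^+=E^-$. For distinct $\pi,\pi'\in A^\sigma$, the words $u,u'$ differ, and $r_\pi-r_{\pi'}=L_J^\sigma(\bar u-\bar u')$. By (3), the corresponding term is positive for $\sigma=+$ and negative for $\sigma=-$. Consequently, both sets are singletons.

By (6), the words $u^+,u^-$ of these two pieces have the same remainder. This means that $T_Ju^+\equiv u^-\pmod M$, contradicting (5). ∎

It remains to construct the parametric instance. Let $k':=\lceil t^2k/64\rceil$, and let $A_1,\dots,A_s$ be a list containing every flat $k'$ times. Let $U=M^{O(1)}$ be a positive integer such that all visible and hidden points lie in $[-U,U]^D$. The vertex set $P_j$ of $A_j\cap[-U,U]^D$ has at most $3^D$ elements, since the relative interior of each face of the cube contains at most one. Put $n:=3^Ds+1=O(M^{128})$ and
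$$\hat y:=(1,y),\qquad \mathrm{enc}(v):=(U\mathbf 1+v,\ U\mathbf 1-v),\qquad \mathrm{tag}(i):=\big(2^{Mi},2^{M(n-i)}\big)$$
for $y\in\mathbb R^D$, $v\in\mathbb R^{D+1}$, and $i\in[n]$.

The instance $\Pi_\theta$ has $\lambda^{\min}=0$ and the following solutions, where $i\in[n]$ and $j\in[s]$:

| solution | vector $F$ |
|---|---|
| $x^0$ | $(\beta,\ 0,\ 0,\ 0)$ |
| candidate $(i,y)$ for $y\in Y\cup H_\theta$ | $(1,\ \mathrm{enc}(\hat y),\ \mathrm{tag}(i),\ 0)$ |
| helper $(j,p)$ for $p\in P_j$ | $(1,\ \mathrm{enc}(-\hat p),\ 0,\ \mathrm{tag}(j))$ |
| witness $(i,j)$ | $q_{ij}/\beta$, where $q_{ij}:=(1,\ \mathrm{enc}(0),\ \mathrm{tag}(i),\ \mathrm{tag}(j))$ |

There are $2D+6=584t+50$ parameters. Solutions are encoded by their vectors, so Assumption 1.2 holds with $m=M^{130}$ for large $M$. A candidate is *hidden* if $y\in H_\theta\setminus Y$. All other solutions are independent of $\theta$.

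**Proposition 3.7.** *For large $M$, the instance $\Pi_\theta$ has $\mathrm{OPT}\le2nk$, whereas every $\beta$-approximation set without hidden candidates has at least $nk'$ elements.*

*Proof.* Let $S^*$ consist of $x^0$, all helpers, and all candidates with $y\in H_\theta$. Then $|S^*|\le n+nk\le2nk$. It suffices to show that, for each solution $x$, some convex combination of $F(S^*)$ is componentwise at most $\beta F(x)$. If $x$ is not a witness, then $F(x^0)\le\beta F(x)$. For the witness $(i,j)$, Property (A) gives a point in $\operatorname{conv}(H_\theta)\cap\operatorname{conv}(P_j)$. Averaging the corresponding combinations of candidates with index $i$ and helpers with index $j$ yields
$$\big(1,\ \mathrm{enc}(0),\ \mathrm{tag}(i)/2,\ \mathrm{tag}(j)/2\big)\le q_{ij}.$$

Now let $S$ contain no hidden candidate, and let $|S|<nk'$. For some $i$, fewer than $k'$ candidates and witnesses in $S$ have first index $i$. Let $Y'\subseteq Y$ be the set of points of these candidates. By Property (C), $\operatorname{conv}(Y')$ misses a flat. As this flat is listed $k'$ times, it equals $A_j$ for some $j$ whose witness $(i,j)$ is not in $S$.

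By strict separation, there is $v\in\mathbb R^{D+1}$ with $v^\top\hat y\geq1$ for $y\in Y'$ and $v^\top\hat p\le-1$ for $p\in P_j$. By Cramer's rule, we may take $\|v\|_1=M^{O(1)}$. Define a weight $w$ as follows:

- set $w_0:=(U\|v\|_1+1)/(\beta-1)$;
- on the two halves of the $\mathrm{enc}$-coordinates, use $\max\{v,0\}$ and $\max\{-v,0\}$, so that $\mathrm{enc}(v')$ contributes $U\|v\|_1+v^\top v'$;
- on each of the last four coordinates, use one fifth of the reciprocal of the entry of $q_{ij}$.

With $\zeta:=w_0+U\|v\|_1$, we have $\beta f(w)\le w^\top q_{ij}=\zeta+4/5$. The solution $x^0$, the candidates in $S$ with index $i$, and the helpers with index $j$ all have value at least $\zeta+1$. Every other solution in $S$ has a tag coordinate that is at least $2^M/\beta$ times that of $q_{ij}$. Its value is therefore at least $2^M/(5\beta)$, which exceeds $\zeta+1$ for large $M$. Hence, $f_S(w)>\beta f(w)$. ∎

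**Theorem 3.8.** *Let $\beta>1$ be rational, let $t\geq2$ and $r\geq1$ be integers, and let $K\geq584t+50$. For every possibly randomized algorithm that makes at most $m^r$ calls and every $\varepsilon>0$, there is a $K$-parametric instance with an exact oracle such that, with probability at least $1-\varepsilon$, the returned solutions contain no $\beta$-approximation set of cardinality less than*
$$\frac{t^2}{128}\cdot\mathrm{OPT}.$$

*Proof.* Take $h:=130r+65$, and pad the instances $\Pi_\theta$ with zero functions to obtain $K$ parameters. Fix an order on the non-hidden solutions. Whenever one of them is optimal, let the oracle return the first optimal one. Such an answer does not depend on $\theta$.

A hidden candidate $(i,y)$ is returned for a weight $w$ only if it is strictly better than all candidates $(i,y')$ with $y'\in Y$. The linear part of the map $y\mapsto w^\top F(i,y)$ does not depend on $i$. By Property (B), any fixed weight thus reveals a hidden candidate for at most a $tkM^{-h}$-fraction of the secrets.

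Fix the random bits of the algorithm, and consider its queries on the instance without hidden candidates. Its run on $\Pi_\theta$ is the same unless one of these queries reveals a hidden candidate. For uniform $\theta$, this has probability at most
$$m^r\cdot tkM^{-h}=O(M^{130r+64-h})=O(1/M).$$
Averaging over the random bits gives a secret for which the algorithm sees a hidden candidate with probability $O(1/M)$. The claim follows from Proposition 3.7, since $nk'/(2nk)\geq t^2/128$. ∎

Combining Theorems 2.6 and 3.8 with the polynomial bound on $\mathrm{OPT}$ answers our question.

**Corollary 3.9.** *There is an absolute constant $c>0$ such that, for every fixed $K\geq1$ and rational $\beta>1$, the infimum of the factors on the cardinality that are attainable with polynomially many calls to $\mathtt{ALG}_1$ lies between $cK^2$ and $(K+1)^2$.*

## 4 Applications

**Methods based on solution pools.** The grid method of [13] and the adaptive methods of [14, 18, 19] collect polynomially many solutions. One may run them with a finer inverse-polynomial accuracy and then select a smallest $\beta$-approximation set from the resulting pool. In the oracle model, Theorem 3.8 shows that every such procedure loses a factor $\Omega(K^2)$ in the worst case, even if the selection problem is solved exactly. Theorem 2.6 shows that a suitably chosen pool loses no more than $(K+1)^2$.

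**Short lists for tractable problems.** For problems such as minimum $s$-$t$-cut, shortest path, and assignment with nonnegative costs, $\mathtt{ALG}_1$ runs in polynomial time. The computation between the calls is also efficient when only a bounded number of solutions is sought.

**Corollary 4.1.** *Let $K$ and $k$ be fixed, and let $\mathtt{ALG}_1$ run in polynomial time. In expected polynomial time, one can either compute a $\beta$-approximation set with at most $(K+1)^2k$ solutions or correctly report that $\mathrm{OPT}>k$.*

*Proof.* In Algorithm 1, draw the sample at random, and impose a cut only if it removes the fraction of $V$ promised in the proof of Theorem 2.6. By Lemma 2.5, each iteration returns a set or imposes a cut with probability at least $1/2$.

Up to a null set, $V$ is a disjoint union of at most $(R+1)^{dk}$ products of polytopes in $\mathbb R^d$ with polynomial encoding length. All required volumes can thus be computed exactly in polynomial time. Lemma 2.2 uses only the rounded vectors $\tilde y$, and these can be drawn bit by bit from ratios of such volumes. ∎

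## 5 Conclusion

An exact solver for the non-parametric problem suffices to approximate the minimum cardinality of a multi-parametric approximation set within a factor that depends only on the number of parameters. The best factor is $K+1$ if the number of calls is unrestricted, and $\Theta(K^2)$ if it is polynomially bounded.

The two values coincide for $K=1$, and we do not know the smallest $K$ for which they differ. For $K=2$, the best factor with polynomially many calls lies between $3$ and $9$. Our hard instances also have large $\mathrm{OPT}$, so it remains open whether $K+1$ is attainable with polynomially many calls when $\mathrm{OPT}$ is bounded.
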